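\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}

\def\Reals{{\mathbb R}}
\def\Complex{{\mathbb C}}
\def\Tr{{\mathsf T}}
\def\p{{\partial}}
\def\eps{\varepsilon}
\def\sX{{\mathsf X}}
\def\sB{{\mathsf B}}
\def\cF{{\mathcal F}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\cU{{\mathcal U}}
\def\fa{{\mathfrak a}}
\def\fg{{\mathfrak g}}
\def\fl{{\mathfrak l}}
\def\fn{{\mathfrak n}}
\def\fp{{\mathfrak p}}
\def\fs{{\mathfrak s}}
\DeclareMathOperator{\ad}{ad}

\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Neural ODEs That Steer $n+2$ Points\\ Have Factorially Large Chen--Fliess Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

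\begin{document}
\maketitle

\begin{abstract}
We show that the Chen--Fliess approach to the Rademacher complexity of neural ODEs is confined to short time horizons for every sufficiently controllable model. Suppose that an analytic control-affine system in $\Reals^n$ can move $n+2$ points independently. Our main result states that the iterated Lie derivatives of order $k$ of any nonconstant output reach size $\lambda^k k!$ for all large $k$, where $\lambda>0$ does not depend on the output. This matches the classical upper bound up to the value of $\lambda$. It makes the complexity bound of Hanson and Raginsky infinite beyond a fixed horizon, whatever the activation function or readout. Other features do not help: every single-layer net whose weights are the first $k$ levels of the signature has error at least $\eps^k$, and passing to such a surrogate certifies at best the rate $N^{-O(1/\log T)}$ with $N$ samples on a horizon $T$. With $n+3$ points, the iterated Lie brackets grow factorially as well. Examples show that both thresholds are sharp.
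\end{abstract}

\section{Introduction}

A neural ODE maps an initial condition to an output at a terminal time, with a control signal in the role of the trainable weights. One line of work studies the expressiveness of these models through the number of points that a single control can steer at once \citep{clt,as,cheng}. Another studies generalization, using covering numbers \citep{marion} or expansions in the signature of the control \citep{fermanian,hr}. This paper shows that the first property limits what signature expansions can say about the second.

\citet{hr} use the Chen--Fliess series to write a neural ODE as a single-layer net. They obtain a Rademacher complexity bound in the form of a power series in the horizon, with coefficients $\Lambda_k/k!$, where $\Lambda_k$ is the size of the Lie derivatives of order $k$. For bilinear systems the bound is finite on every horizon. For general analytic systems the available estimate is $\Lambda_k\le C^{k+1}k!$ \citep{lk,blm23}, which covers only short horizons, and the authors identify this as a barrier. One might hope to remove it by design, through an entire activation function, a well-chosen readout, or a nearby model with a better series.

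Earlier work leaves room for this hope. \citet{tg} compute worst-case radii of convergence for interconnected systems and show that feedback can destroy global convergence. These results concern extremal systems, and say nothing about a given architecture. \citet{wa} shows that global convergence extends well beyond exponential growth of the coefficients. \citet{andrist} constructs three vector fields that steer any number of points although each has a polynomial flow, so no singularity need be visible in any one generator. We know of no earlier lower bound on $\Lambda_k$ that holds throughout a class of models defined by expressiveness.

We prove such a bound for every analytic system in $\Reals^n$ that steers $n+2$ points. It holds at every large order, with a rate that is uniform over outputs, and it follows from a lower bound on approximation by arbitrary features. These statements are stronger than divergence of the series, since a power series with a finite radius of convergence can have long gaps and be approximated very well at selected orders.

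The proof uses the vector fields to build a scalar differential invariant. Running a control forward and then backward transfers any good approximation of the output to this invariant. The invariant satisfies a nonlinear differential equation that has no approximate solutions on large complex balls. Several ingredients are borrowed. We use Cartan's classification of primitive Lie algebras, and an argument with ideals in the style of \citet{g68}. Wronskian-type invariants of vector fields appear in the theory of polynomial identities \citep{raz}. The use of Wronskians of high order follows \citet{steinmetz}, and the growth estimate is modeled on the Malmquist and Clunie arguments of Nevanlinna theory \citep{laine}. The role of the number $n+2$ for finite-dimensional groups goes back to Lie; see \citet{fm} for algebraic groups.

Section~\ref{sec:cf} sets up the model and states the results we quote. Section~\ref{sec:main} contains the main theorem and its proof. Section~\ref{sec:ex} gives examples, including those that show sharpness, and Section~\ref{sec:concl} discusses the scope of the result.

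\section{Chen--Fliess series}\label{sec:cf}

\subsection{Control-affine systems}

Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=\sum_{i=1}^m u_i(t)g_i(x(t)),\qquad y(t)=h(x(t)),
\end{equation}
where the vector fields $g_i$ and the function $h$ are real analytic on $\Reals^n$. Initial conditions range over a compact set $\sX$ with nonempty interior. Let $\cU$ be the set of measurable controls $u:[0,T]\to[-M,M]^m$, and let $\cF$ be the class of maps $x(0)\mapsto y(T)$ indexed by $u\in\cU$.

We say that the system \emph{steers $q$ points} if, for some $x_1,\dots,x_q$, the evaluation map
\[
\mathrm{Lie}(g_1,\dots,g_m)\to(\Reals^n)^q,\qquad \xi\mapsto(\xi(x_1),\dots,\xi(x_q))
\]
is onto. By the theorems of Chow and Nagano, this means that the configurations reachable from some $q$-tuple under a common control have nonempty interior. By analyticity, the evaluation map is then onto for a dense open set of $q$-tuples.

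We always assume that the system steers at least one point. Fix an interior point $x_0$ of $\sX$ at which the Lie brackets span $\Reals^n$. Fix $r\in(0,1]$ so that all trajectories from $x_0$ with $\int\sum_i|u_i|\,dt\le r$ stay in a compact subset of the interior of $\sX$.

\subsection{Single-layer nets}

For a word $w=(i_1,\dots,i_k)$ put $L_w:=L_{g_{i_1}}\cdots L_{g_{i_k}}$, $\ad_w:=\ad_{g_{i_1}}\cdots\ad_{g_{i_k}}$, and
\[
S^w(u):=\int_{0\le t_1\le\dots\le t_k\le T}u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt .
\]
The Chen--Fliess series of \eqref{eq:sys} is $\sum_wS^w(u)L_wh(x)$. Theorem~1 of \citet{hr} bounds the empirical Rademacher complexity on $N$ samples by
\begin{equation}\label{eq:hr}
\cR_N(\cF)\le\frac1{\sqrt N}\sum_{k\ge0}\frac{(mMT)^k}{k!}\Lambda_k,\qquad
\Lambda_k:=\max_{|w|=k}\,\sup_{x\in\sX}|L_wh(x)| .
\end{equation}
It is stated for $h(x)=c^\Tr x$, but its proof applies to any family of features. We also measure brackets, by $\Gamma_k:=\max_{|w|=k}\max_i\sup_{x\in\sX}|\ad_wg_i(x)|$.

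Our lower bounds use only \emph{step controls} $u=((i_1,\tau_1),\dots,(i_K,\tau_K))$, which follow $g_{i_1}$ for time $\tau_1$, then $g_{i_2}$ for time $\tau_2$, and so on. Put $|u|:=\sum_j|\tau_j|$. Let $\sB_\rho$ be the set of step controls with real times and $|u|\le\rho$, and let $\sB^\Complex_\rho$ be its analogue with complex times. Every element of $\sB_{MT}$ is realized by a control in $\cU$. We write $uv$ for concatenation, $u^{-1}$ for $u$ run backward, $zu$ for $u$ with all times multiplied by $z$, and $0$ for the empty control. The step control with word $w$ and times $s=(s_1,\dots,s_{|w|})$ is denoted by $\theta_w(s)$.

Each $S^w(u)$ is a polynomial of degree $|w|$ in the times, so it is defined for complex step controls. A \emph{net of level $k$} is an element of
\[
\cP_k:=\Big\{u\mapsto\sum_{|w|\le k}a_wS^w(u):\ a_w\in\Complex\Big\}.
\]
The shuffle identity gives $\cP_k\cP_l\subset\cP_{k+l}$. Together with Chen's identity and the formula for the signature of a reversed path, it shows that $u\mapsto p(a\,u\,b\,u^{-1}c)$ lies in $\cP_k$ for $p\in\cP_k$ and fixed controls $a,b,c$. So do the derivatives of this function in the times of $a,b,c$.

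Let $\Psi_u$ be the flow map of $u$, and write $F[u]:=F(\Psi_u(x_0))$ for a function $F$ of the state. For a function $f$ of step controls put
\[
D_wf(u):=\p_{s_1}\cdots\p_{s_{|w|}}f(u\,\theta_w(s))\big|_{s=0}.
\]
Then $D_w\cP_k\subset\cP_k$ and $D_w(F[\cdot])=(L_wF)[\cdot]$. Define
\[
E_k(h):=\inf_{p\in\cP_k}\,\sup_{u\in\sB_r}|h[u]-p(u)| .
\]
If $MT\ge r$, then every model $\sum_{|w|\le k}S^w(u)\psi_w(x)$, with any features $\psi_w$, has uniform error at least $E_k(h)$ on $\sX\times\cU$. The integral remainder of the Chen--Fliess expansion gives
\begin{equation}\label{eq:taylor}
E_{k-1}(h)\le r^k\Lambda_k/k! .
\end{equation}

\subsection{Primitive quotients}\label{sec:prim}

Let $\fg$ be the complex Lie algebra generated by the holomorphic germs of $g_1,\dots,g_m$ at $x_0$, and let $\fg_0$ consist of its elements that vanish at $x_0$. Then $\fg$ is \emph{transitive}: its values at $x_0$ fill $\Complex^n$. We give formal power series and formal vector fields the topology in which two objects are close when their Taylor coefficients agree to high order. Two elementary facts will be used repeatedly.
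\begin{itemize}
\item[(T)] A formal function $f$ is zero if every $L_wf$ vanishes at the base point, and a formal field $\eta$ is zero if every $\ad_w\eta$ does. Indeed, by transitivity, a positive order of vanishing can always be lowered by one.
\item[(D)] On a closed space of formal fields, a continuous linear functional that vanishes on the common kernel of a family of continuous functionals is a finite linear combination of them. Indeed, such a space is the algebraic dual of its continuous dual.
\end{itemize}

Let $\fp\supset\fg_0$ be a maximal proper subalgebra of $\fg$, of codimension $d$. There is a germ of holomorphic submersion $\phi:(\Complex^n,x_0)\to(\Complex^d,0)$ under which every $\xi\in\fg$ projects to a holomorphic field $\pi\xi$, and $\fp=\{\xi:\pi\xi(0)=0\}$; see \citet[Theorem~1.8 and Section~3]{blm26}. We call this a \emph{primitive quotient}. It has \emph{infinite type} if $\dim\pi\fg=\infty$.

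In that case the closure $\fl$ of $\pi\fg$ is an infinite-dimensional, closed, transitive algebra of formal fields, and the elements vanishing at $0$ form a maximal subalgebra. Cartan's classification \citep{gqs,g70} describes all such algebras. In suitable formal coordinates, $\fl$ contains as an ideal of codimension at most one an algebra $\fs$ from the following list:
\begin{itemize}
\item all formal vector fields;
\item the divergence-free fields ($d\ge2$);
\item the Hamiltonian fields ($d$ even);
\item the contact fields ($d\ge3$ odd).
\end{itemize}
Moreover, every nonzero closed ideal of $\fl$ contains $\fs$.

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:sys} steers $n+2$ points. There is $\eps\in(0,1)$, depending only on $g_1,\dots,g_m$, $x_0$ and $r$, such that every nonconstant analytic output $h$ satisfies
\begin{equation}\label{eq:main}
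E_k(h)\ge\eps^k\qquad\text{and}\qquad\Lambda_k\ge(\eps/r)^k\,k!
\end{equation}
for all $k\ge k_0(h)$. In particular, the right-hand side of \eqref{eq:hr} is infinite whenever $mMT\ge r/\eps$. If the system steers $n+3$ points, then also $\Gamma_k\ge\lambda^kk!$ for some $\lambda>0$ and all large $k$.
\end{theorem}

One could try to avoid the divergence by applying \eqref{eq:hr} to a surrogate $\sum_wS^w(u)\psi_w(x)$, such as a truncated series or a bilinear model of higher dimension. Let $\delta$ be the uniform error of the surrogate on $\sX\times\cU$. The resulting estimate is
\[
\cR_N(\cF)\le\delta+\frac{A}{\sqrt N},\qquad A:=\sum_{k\ge0}\frac{(mMT)^k}{k!}\max_{|w|=k}\sup_{x\in\sX}|\psi_w(x)| .
\]

\begin{corollary}\label{cor:surrogate}
Suppose that \eqref{eq:sys} steers $n+2$ points, $h$ is nonconstant, and $MT>r$. For all large $N$, every surrogate, even one chosen as a function of $N$, satisfies
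\[
\delta+\frac A{\sqrt N}\ \ge\ \eps\,N^{-\beta},\qquad \beta:=\frac{\log(1/\eps)}{2\log(MT/r)} .
\]
\end{corollary}

The proof of Theorem~\ref{thm:main} is by contradiction and rests on several lemmas. Throughout, $k$ ranges over an arbitrary infinite set $\cK$ of positive integers. We write $a_k\lesssim b_k$ if $a_k\le Ck^Cb_k$ for some $C$ independent of $k$; this $C$ may depend on $h$. A function $f$ is \emph{$\eps$-approximable on $\sB_\rho$} if there are $p_k\in\cP_k$ with $\sup_{\sB_\rho}|f-p_k|\lesssim\eps^k$. None of the values of $\eps$ produced below depends on $\cK$ or on $h$.

\subsection{Estimates for nets}

Call a function on $\sB_\rho$ \emph{regular} if its partial derivatives of each fixed order in the times are bounded, uniformly over words. By Gr\"onwall's inequality, the flow maps have uniformly bounded derivatives of each order along the trajectories under consideration. Hence $F[\cdot]$ is regular whenever $F$ is smooth near the closure of these trajectories. So is $u\mapsto(\Psi_u^*g_i)(x_0)$, where $\Psi_u^*g_i:=(D\Psi_u)^{-1}\,g_i\circ\Psi_u$.

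\begin{lemma}\label{lem:nets}
{\rm(a)} If $p\in\cP_k$ and $R\ge\rho$, then $\sup_{\sB_R^\Complex}|p|\le(3R/\rho)^k\sup_{\sB_\rho}|p|$.

{\rm(b)} Let $f$ be regular, let $p_k\in\cP_{qk}$ for a fixed $q$, and suppose that $\sup_{\sB_\rho}|f-p_k|\lesssim\eps^k$ with $\eps<1$. Then for $\rho'<\rho$, the partial derivatives of $f-p_k$ of any fixed order are $\lesssim\eps^{k/2}$, uniformly on $\sB_{\rho'}$.
\end{lemma}

\begin{proof}
(a) Fix a word and complex times $\tau$ with $\|\tau\|_1\le R$. Put $z_0=3R/\rho$ and solve $z_0\sigma+z_0^{-1}\bar\sigma=\tau$. Then $\|\sigma\|_1\le R/(z_0-z_0^{-1})\le\rho/2$. For $|z|=1$, the times $z\sigma+z^{-1}\bar\sigma$ are real and have norm at most $\rho$. The function $z^{-k}p(z\sigma+z^{-1}\bar\sigma)$ is holomorphic outside the unit disc, including at infinity. Apply the maximum principle at $z_0$.

(b) A derivative of order $l$ involves at most $l$ of the times. Let these range over a cube of fixed size inside $\sB_\rho$, and freeze the others. On this cube $\|f\|_{C^{2l}}=O(1)$, and $\|p_k\|_{C^{2l}}=O(k^{4l})$ by Markov's inequality. Now apply the Landau--Kolmogorov inequality $\|\cdot\|_{C^l}\le C\|\cdot\|_{C^0}^{1/2}\|\cdot\|_{C^{2l}}^{1/2}$ to $f-p_k$.
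\end{proof}

The next lemma is an a priori bound that depends neither on the level of the net nor on the radius. We use the maximum norm on vectors $Z=(Z_w)_{|w|\le\ell}$, and $Z_\emptyset$ is the entry of the empty word.

\begin{lemma}\label{lem:apriori}
Let $\Delta$ be a polynomial in $Z$ of degree at most $D$, where $D,\ell\ge1$, and let $c_0,C_0>0$. There is $C_1$ with the following property. Let $R>1$, let $p$ be a net of any level, and put $Z(u):=(D_wp(u))_{|w|\le\ell}$. Suppose that $|\Delta(Z(0))|\ge c_0$, and that
\begin{equation}\label{eq:ineq}
|Z_\emptyset|^{8D}\,|\Delta(Z)|\le C_0\max(1,\|Z\|)^D
\end{equation}
holds at $Z=Z(u)$ for all $u\in\sB^\Complex_R$. Then $|p|\le C_1$ on $\sB^\Complex_{(R-1)/2}$.
\end{lemma}

\begin{proof}
Constants $C$ below do not depend on $p$ or $R$. Define
\[
\mu(f,u):=\frac1{2\pi}\int_0^{2\pi}\log^+|f(e^{i\vartheta}u)|\,d\vartheta,\qquad
\nu(t):=\sup_{u\in\sB^\Complex_t}\mu(p,u).
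\]
The function $\nu$ is finite and nondecreasing. Let $u\in\sB^\Complex_R$. Jensen's formula for $z\mapsto\Delta(Z(zu))$ gives
\[
\mu(1/\Delta(Z),u)\le\mu(\Delta(Z),u)-\log c_0\le D\,\mu(\|Z\|,u)+C .
\]
Taking logarithms in \eqref{eq:ineq} and averaging, we get
\begin{equation}\label{eq:quarter}
\mu(p,u)\le\tfrac14\,\mu(\|Z\|,u)+C .
\end{equation}

Next we bound $Z$ in terms of $p$. Let $v$ be the word $(1,\dots,m)$ repeated $\ell$ times, so that $K:=|v|=m\ell$. Every word of length at most $\ell$ is a subsequence of $v$. Hence, for any control $u'$, each entry of $Z(u')$ is a mixed partial derivative at $s=0$ of $f(s):=p(u'\theta_v(s))$.

Fix $\kappa\in(0,1)$ with $(\frac{1+\kappa}{1-\kappa})^K\le2$, and let $0<\delta\le1$. Since $\log^+|f|$ is plurisubharmonic, the Poisson integral bounds it on the polydisc $|s_j|\le\kappa\delta/K$ by twice its mean over the torus $|s_j|=\delta/K$. Cauchy's estimate then gives
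\[
\log^+\|Z(u')\|\le2\operatorname*{mean}_{|s_j|=\delta/K}\log^+|p(u'\theta_v(s))|+\ell\log\frac K{\kappa\delta}.
\]
Put $u'=e^{i\vartheta}u$ and average over $\vartheta$. The torus is invariant under $s\mapsto e^{i\vartheta}s$, so the double mean equals the mean over $s$ of $\mu(p,u\theta_v(s))$, which is at most $\nu(|u|+\delta)$. With \eqref{eq:quarter}, this yields
\[
\nu(t)\le\tfrac12\nu(t+\delta)+C\big(1+\log(1/\delta)\big),\qquad t\le R .
\]
Iterating from $t=R-1$ with $\delta=2^{-1},\dots,2^{-j}$ gives $\nu(R-1)\le2^{-j}\nu(R)+C$. Letting $j\to\infty$ gives $\nu(R-1)\le C$. Finally, for $|u|\le(R-1)/2$, the Poisson integral on the disc gives $\log^+|p(u)|\le3\mu(p,2u)\le3C$.
\end{proof}

\subsection{The quotients of a system that steers $n+2$ points}

\begin{lemma}\label{lem:jets}
Let $\fs$ be one of the algebras listed in Section~\ref{sec:prim}.

{\rm(a)} There are $\zeta_2,\dots,\zeta_d\in\fs$ such that $\zeta\mapsto\det(\zeta,\zeta_2,\dots,\zeta_d)$ maps $\fs$ onto $\Complex[[x]]$.

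{\rm(b)} An $\fs$-invariant subspace of $\Complex[[x]]$ that contains a nonconstant series is all of $\Complex[[x]]$.
\end{lemma}

\begin{proof}
The contact fields of $dt-\sum p_idq_i$ are
\[
X_\varphi=-\sum_i\varphi_{p_i}\p_{q_i}+\sum_i(\varphi_{q_i}+p_i\varphi_t)\p_{p_i}+\Big(\varphi-\sum_ip_i\varphi_{p_i}\Big)\p_t ,
\]
where $\varphi$ is an arbitrary series. They include the frame $\p_t$, $\p_{q_i}$, $\p_{p_i}+q_i\p_t$.

(a) In the first three cases take $\zeta_j=\p_j$, and note that the first component of $\zeta\in\fs$ is arbitrary. In the contact case take the frame above without $\p_{q_1}$. The determinant is then $\pm\varphi_{p_1}$, which is arbitrary.

(b) By transitivity, the subspace contains some $f$ with $df(0)\ne0$. In the contact case we may also assume $(f_p,f_q)(0)\ne0$. Otherwise $f_t(0)\neq0$, and since $[\p_{q_1},\p_{p_1}+q_1\p_t]=\p_t$, one of $\p_{q_1}f$ and $(\p_{p_1}+q_1\p_t)f$ has this property.

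We claim that $\fs f=\Complex[[x]]$. This is clear for the algebra of all fields. In the other cases, apply to $f$ the field $\varphi_{x_j}\p_i-\varphi_{x_i}\p_j$ (with $f_{x_i}(0)\ne0$ and $j\ne i$), the Hamiltonian field of $\varphi$, or $X_\varphi$, respectively. The result has the form $Y\varphi+a\varphi$, where $a$ is a fixed series and $Y$ is a fixed field with $Y(0)\ne0$. In coordinates where $Y=\p_1$, this operator is visibly onto.
\end{proof}

\begin{lemma}\label{lem:quot}
If the system steers $n+2$ points, then one of the following holds.

{\rm(i)} There are at most $n$ primitive quotients, and all have infinite type.

{\rm(ii)} The algebra $\fg$ is finite-dimensional and semisimple, and $\fg_0$ is parabolic.

\noindent If the system steers $n+3$ points, then {\rm(i)} holds.
\end{lemma}

\begin{proof}
\emph{Finite type.} Suppose that $\fl=\pi\fg$ is finite-dimensional for some primitive quotient, and put $\fl_0=\pi\fp$. This is a maximal subalgebra, and by (T) it contains no nonzero ideal. If the system steers $q$ points, it does so at configurations arbitrarily close to $x_0$. Hence $\dim\fl\ge qd$.

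Suppose that $\fl$ has a nonzero abelian ideal $\fa$. Then $\fl=\fa+\fl_0$. The centralizer of $\fa$ in $\fl_0$ is therefore an ideal of $\fl$, so it is zero. Thus $\dim\fa=d$ and $\dim\fl\le d+d^2<(n+2)d$, a contradiction.

So $\fl$ is semisimple, and $\fl_0$ is its own normalizer. Let $G$ be the adjoint group and $P$ the normalizer of $\fl_0$ in $G$, so that $G/P$ has complex dimension $d$. A compact real form of $G$ has real dimension $\dim\fl$. Its stabilizer at the base point of $G/P$ is compact, hence linearizable, so the Lie algebra of the stabilizer embeds in $\mathfrak u(d)$. Its orbit has real dimension at most $2d$. Therefore
\[
qd\le\dim\fl\le d^2+2d\le(n+2)d .
\]
This is impossible for $q=n+3$. For $q=n+2$ it forces $d=n$, so that $\fl\cong\fg$ and $\fp=\fg_0$. It also forces the compact orbit to be open. Then $G/P$ is compact, so $P$ is parabolic and (ii) holds.

\emph{Infinite type.} Now suppose that all primitive quotients have infinite type. Take finitely many distinct ones, $\fp_1,\fp_2,\dots$. Extend each $\pi_i$ continuously to the closure $\bar\fg$ of $\fg$, and let $\fn_i\subset\bar\fg$ be its kernel.

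We claim that $\pi_2\fn_1\ne0$. Suppose not. By (D), there is $j$ such that $\pi_2\eta(0)=0$ for all $\eta$ in
\[
V:=\{\eta\in\bar\fg:\ \pi_1\eta\text{ has zero $j$-jet}\}.
\]
Let $\xi\in\fp_1$. Then $\ad_\xi$ preserves $V$. Write $\cL$ for the Lie derivative along $\pi_2\xi$. By the Leibniz rule, the multilinear forms
\[
(\eta_1,\dots,\eta_{d_2})\mapsto\cL^l(\pi_2\eta_1\wedge\dots\wedge\pi_2\eta_{d_2})(0),\qquad l\ge0,
\]
all factor through the finite-dimensional space $\bar\fg/V$, so they are linearly dependent. By Lemma~\ref{lem:jets}(a), the functionals $s\mapsto\cL^ls(0)$ on formal $d_2$-vector fields are then dependent too. If $\pi_2\xi(0)\ne0$, the $l$th functional has order exactly $l$, which rules this out. Hence $\fp_1\subset\fp_2$, contradicting maximality. This proves the claim.

For $j\neq i$, the closure of $\pi_i\fn_j$ is thus a nonzero ideal of $\fl_i$, and it contains $\fs_i$. If two ideals of $\bar\fg$ have nonzero image under $\pi_i$, so does their intersection, because it contains their bracket and $[\fs_i,\fs_i]\ne0$. Hence the closure of $\pi_i(\bigcap_{j\ne i}\fn_j)$ contains the transitive algebra $\fs_i$. It follows that $\eta\mapsto(\pi_i\eta(0))_i$ maps $\bar\fg$ onto $\prod_i\Complex^{d_i}$. This map depends only on $\eta(x_0)$, so $\sum_id_i\le n$.
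\end{proof}

\subsection{Quotients of infinite type}

Fix a primitive quotient of infinite type. For functions on the quotient, $L_w$ refers to the fields $\pi g_i$.

\begin{lemma}\label{lem:inv}
There is a holomorphic germ $I$ at $0\in\Complex^d$, with $dI(0)\ne0$, that has the following properties.

{\rm(a)} The value $I(x)$ is a fixed polynomial in the Taylor coefficients of $\pi g_1,\dots,\pi g_m$ at $x$. This polynomial gives the same value in every coordinate system.

{\rm(b)} There are $\ell,D\ge1$, $C_0>0$, and polynomials $Q,\Delta$ in $Z=(Z_w)_{|w|\le\ell}$ with $\deg\Delta\le D$, such that
\[
Q\big((L_wI)_w\big)\equiv0,\qquad\Delta\big((L_wI(0))_w\big)\ne0,
\]
and such that \eqref{eq:ineq} holds for every complex vector $Z$ with $|Q(Z)|\le1$.
\end{lemma}

\begin{proof}
\emph{Step 1: Wronskians.} Put
\[
D_j:=\binom{d+j}{d},\qquad b_j:=\binom{d+j}{d+1}=\frac{jD_j}{d+1}.
\]
For a tuple of fields $\zeta=(\zeta_1,\dots,\zeta_d)$, write $\zeta^\alpha=\zeta_1^{\alpha_1}\cdots\zeta_d^{\alpha_d}$. For functions $f_1,\dots,f_{D_j}$ and $\varphi$, with rows indexed by $|\alpha|\le j$, we have
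\begin{equation}\label{eq:wr}
\det(\zeta^\alpha f_a)=(\det\zeta)^{b_j}\det(\p^\alpha f_a),\qquad
\det(\p^\alpha(\varphi f_a))=\varphi^{D_j}\det(\p^\alpha f_a).
\end{equation}
In both identities the matrices differ by a factor that is block triangular in $|\alpha|$. In the second, the diagonal entries equal $\varphi$. In the first, the $l$th diagonal block is the $l$th symmetric power of the matrix of $\zeta$. Its determinant is $(\det\zeta)^{\binom{d+l-1}{d}}$, and these exponents sum to $b_j$.

\emph{Step 2: the invariant.} Take $j=d+1$, so that $b_j=D_j$. Let $s_1,\dots,s_{D_j}$ be determinants of $d$-tuples from $\pi\fg$, and put $I:=\det(\p^\alpha s_a)$. For any local frame $\zeta$ with determinant $s$, \eqref{eq:wr} gives
\begin{equation}\label{eq:I}
I=\det\big(\zeta^\alpha(s_a/s)\big).
\end{equation}
The right-hand side does not involve coordinates. Since elements of $\pi\fg$ are Lie polynomials in the $\pi g_i$, this proves (a).

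To obtain $dI(0)\neq0$, first use tuples from $\fs$. By Lemma~\ref{lem:jets}(a), we can take the $s_a$ to be the monomials of degree at most $j$, with $x_1^j$ replaced by $x_1^j+x_1^{j+1}$. The matrix $(\p^\alpha s_a)$ is then triangular, and its determinant is a nonzero multiple of $1+(j+1)x_1$. Now replace these fields by elements of $\pi\fg$ with the same $(j+1)$-jets. This does not change $dI(0)$.

\emph{Step 3: $I$ is a polynomial in ratios of determinants.} Fix a tuple $\zeta$ from $\pi\fg$ whose determinant $s$ satisfies $s(0)\ne0$. Consider the algebra generated by the ratios $s'/s$, where $s'$ is the determinant of a tuple from $\pi\fg$. Regard determinants as $d$-vector fields. For $\eta\in\pi\fg$,
\[
\eta\Big(\frac{s'}s\Big)=\frac{\cL_\eta s'}s-\frac{s'}s\,\frac{\cL_\eta s}s ,
\]
and each Lie derivative on the right is a sum of $d$ such determinants. So the algebra is stable under $\pi\fg$. By \eqref{eq:I},
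\[
I=\Pi(\rho_1,\dots,\rho_J),\qquad\rho_a=\det\zeta^{(a)}/s,
\]
for some tuples $\zeta^{(1)},\dots,\zeta^{(J)}$ from $\pi\fg$ and some polynomial $\Pi$ of degree $e\ge1$.

\emph{Step 4: high powers of the ratios have low degree in $I$.} Now take $j=8e(d+1)$, $D=D_j$ and $b=b_j=8eD$. The closure of the span of the functions $L_wI$ is $\fs$-invariant, so by Lemma~\ref{lem:jets}(b) it equals $\Complex[[x]]$. Choose $f_1,\dots,f_D$ in this span with independent $j$-jets at $0$. With $\zeta^{(0)}:=\zeta$, put
\[
\Delta_a:=\det\big((\zeta^{(a)})^\alpha f_c\big)_{|\alpha|\le j,\ c\le D},\qquad0\le a\le J .
\]
By \eqref{eq:wr}, $\Delta_0(0)\ne0$ and $\Delta_a=\rho_a^b\Delta_0$. Every matrix entry is a linear combination of the $L_wI$ with constant coefficients. So for some $\ell$, each $\Delta_a$ is the value at $Z=(L_wI)_{|w|\le\ell}$ of a polynomial $\Delta_a(Z)$ of degree at most $D$. Put $\Delta:=\Delta_0$.

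\emph{Step 5: elimination of the ratios.} Treat $\rho_1,\dots,\rho_J$ as indeterminates. Let $\omega_1,\dots,\omega_J$ range independently over the $b$th roots of unity, and put $B=b^J$. By symmetry,
\[
\prod_\omega\big(X-\Pi(\omega_1\rho_1,\dots,\omega_J\rho_J)\big)=X^B+\sum_{l=1}^B\Pi_l(\rho_1^b,\dots,\rho_J^b)\,X^{B-l}
\]
for polynomials $\Pi_l$ of degree at most $el/b$. Hence
\[
Q(Z):=\Delta_0^{eB/b}\Big(Z_\emptyset^B+\sum_{l=1}^B\Pi_l\Big(\frac{\Delta_1}{\Delta_0},\dots,\frac{\Delta_J}{\Delta_0}\Big)Z_\emptyset^{B-l}\Big)
\]
is a polynomial in $Z$, and it vanishes at $(L_wI)_w$.

Suppose that $|Q(Z)|\le1$. If $\Delta_0(Z)=0$, then \eqref{eq:ineq} is trivial. Otherwise put
\[
U:=\max(1,|\Delta_0|,\dots,|\Delta_J|)/|\Delta_0|\ge1 .
\]
Move $Q(Z)/\Delta_0^{eB/b}$ into the constant term. Then $Z_\emptyset$ is a root of a monic polynomial whose coefficient of $X^{B-l}$ is $O(U^{el/b})$. Therefore $|Z_\emptyset|=O(U^{e/b})$. Since $b/e=8D$, this gives \eqref{eq:ineq}.
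\end{proof}

We identify $I$ with $I\circ\phi$. Decrease $r$, if necessary, so that the trajectories of $\sB_r$ stay in a compact subset of a neighborhood where $\phi$ is a submersion and the preceding identities hold. For $u\in\sB_r$, the flow $\Psi_u$ covers the corresponding flow on the quotient. So $\Psi_u^*g_i$ is projectable, and $\pi\Psi_u^*g_i$ is the pullback of $\pi g_i$ by the quotient flow.

\begin{lemma}\label{lem:inf}
There is $\eps\in(0,1)$ such that the Taylor coefficients at $0$ of $\pi\Psi_u^*g_1,\dots,\pi\Psi_u^*g_m$, as functions of $u$, are not all $\eps$-approximable on $\sB_{r/4}$.
\end{lemma}

\begin{proof}
Take $I,Q,\Delta,C_0$ from Lemma~\ref{lem:inv}, and let $q$ be the degree of the polynomial in part (a). Take $C_1$ from Lemma~\ref{lem:apriori} with $c_0=\frac12|\Delta((L_wI(0))_w)|$. Since $dI(0)\ne0$, there is a nonempty word $v$ with $L_vI(0)\ne0$. Choose first $R>1$ and then $\eps$ so that
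\begin{equation}\label{eq:choice}
C_1\Big(\frac{2|v|}{R-1}\Big)^{|v|}<|L_vI(0)|,\qquad\eps^{1/2}\Big(\frac{24R}r\Big)^{q\deg Q}<1 .
\end{equation}

Suppose that all the Taylor coefficients are $\eps$-approximable. Pulling back by a flow is a change of coordinates. So by Lemma~\ref{lem:inv}(a), $I[u]$ is a fixed polynomial of degree $q$ in finitely many of these coefficients. Substituting their approximants gives $p_k\in\cP_{qk}$ with $|I[\cdot]-p_k|\lesssim\eps^k$ on $\sB_{r/4}$.

Put $Z_k:=(D_wp_k)_{|w|\le\ell}$. By Lemma~\ref{lem:nets}(b), $Z_k$ differs from $((L_wI)[\cdot])_w$ by $\lesssim\eps^{k/2}$ on $\sB_{r/8}$. Hence $|Q(Z_k)|\lesssim\eps^{k/2}$ there, and $|\Delta(Z_k(0))|\ge c_0$ for large $k$. The function $Q(Z_k)$ is a net of level $kq\deg Q$. By Lemma~\ref{lem:nets}(a) and \eqref{eq:choice}, $|Q(Z_k)|\le1$ on all of $\sB^\Complex_R$ for large $k$.

Lemmas~\ref{lem:inv}(b) and~\ref{lem:apriori} now give $|p_k|\le C_1$ on $\sB^\Complex_{(R-1)/2}$. By Cauchy's estimate,
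\[
|D_vp_k(0)|\le C_1\Big(\frac{2|v|}{R-1}\Big)^{|v|}.
\]
But $D_vp_k(0)\to L_vI(0)$ by Lemma~\ref{lem:nets}(b). This contradicts \eqref{eq:choice}.
\end{proof}

\subsection{The parabolic case}

Here the obstruction is different. It is a quantitative form of the fact that holomorphic functions on a projective line are constant.

\begin{lemma}\label{lem:par}
In case {\rm(ii)} of Lemma~\ref{lem:quot}, there is $\eps\in(0,1)$ such that $h[\cdot]$ is not $\eps$-approximable on $\sB_{r/2}$ for any analytic $h$ with $dh(x_0)\ne0$.
\end{lemma}

\begin{proof}
Let $G$ be a connected complex group with Lie algebra $\fg$. It has a local right action near $x_0$, and $\Psi_u(x_0)=x_0\cdot\gamma(u)$ for small $u$, where
\[
\gamma(u):=\exp(\tau_1g_{i_1})\cdots\exp(\tau_Kg_{i_K}).
\]
The map $\gamma$ is defined for all complex step controls. Let $\omega$ be the right-invariant form $da\,a^{-1}$ on $G$, taken modulo $\fg_0$, and let $\alpha$ be the wedge product of its $n$ components. The form $\alpha$ vanishes nowhere. Near the identity, $\ker\omega$ is the tangent space to the fibers of $a\mapsto x_0\cdot a$.

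Since $\fg_0$ is parabolic, $\fg/\fg_0$ is spanned by finitely many negative root vectors $\xi$. One of them satisfies $\xi h(x_0)\ne0$, so it suffices to find an $\eps$ for each $\xi$. Scale the opposite root vector $\eta$ so that $[\xi,[\xi,\eta]]=2\xi$. Both $\eta$ and $[\xi,\eta]$ lie in $\fg_0$. Along the map $a(s,t):=\exp(s\xi)\exp(t\eta)$ we therefore have
\begin{equation}\label{eq:kernel}
\omega(\p_s)=\xi,\qquad\omega(\p_t)=e^{s\ad_\xi}\eta=s^2\xi\pmod{\fg_0}.
\end{equation}

We lift this map to controls. By Chow's theorem and analyticity, there are a word $v$ and arbitrarily small real times $\tau^0$ at which $\tau\mapsto\gamma(\theta_v(\tau))$ is a submersion. This gives a holomorphic family
\[
\sigma(a)=\theta_v(\tau(a))\,\theta_v(\tau^0)^{-1},\qquad\gamma(\sigma(a))=a,\qquad\tau(1)=\tau^0,
\]
defined for $a$ near the identity. The control $\sigma(1)$ is small and real, and it has trivial signature. For a large integer $J$ put $a_j:=a(js/J,jt/J)$ and
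\[
u(s,t):=\sigma(a_0^{-1}a_1)\,\sigma(a_1^{-1}a_2)\cdots\sigma(a_{J-1}^{-1}a_J).
\]
This family is holomorphic near the bidisc $|s|,|t|\le2$, and $\gamma(u(s,t))=a(s,t)$. All these controls have the same word, so we regard them as points of one space $\Complex^K$. The map $\gamma:\Complex^K\to G$ is a submersion at each of them, as one sees by varying the first factor. Nothing in this construction depends on $h$.

Suppose that $p_k$ are $\eps$-approximants of $h[\cdot]$. Near $0\in\Reals^K$ we have $d(h[\cdot])\wedge\gamma^*\alpha=0$. By Lemma~\ref{lem:nets}(b), the entire form $dp_k\wedge\gamma^*\alpha$ is $\lesssim\eps^{k/2}$ on a small real cube. By Lemma~\ref{lem:nets}(a), it is $\lesssim C^k$ on any fixed complex polydisc. The two-constants theorem, applied one variable at a time, bounds it by $\lesssim(C\eps^{\kappa})^k$ on the image of the bidisc. Here $C$ and $\kappa>0$ do not depend on $h$ or $\eps$. Choose $\eps$ with $C\eps^\kappa<1$.

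Now contract this form with $\p_tu-s^2\p_su$, which annihilates $\gamma^*\alpha$ by \eqref{eq:kernel}. Since $\gamma^*\alpha$ is bounded away from zero on the image of the bidisc, the functions $f_k(s,t):=p_k(u(s,t))$ satisfy
\[
\delta_k:=\sup_{|s|,|t|\le2}|\p_tf_k-s^2\p_sf_k|\longrightarrow0 .
\]
Let $c_l$ be the coefficient of $s^{l+1}t^l$ in $f_k$. The coefficient of $s^{l+2}t^l$ in $\p_tf_k-s^2\p_sf_k$ is $(l+1)(c_{l+1}-c_l)$, so $|c_{l+1}-c_l|\le4^{-l-1}\delta_k$. For fixed $k$ we have $c_l\to0$ as $l\to\infty$. Hence $|\p_sf_k(0,0)|=|c_0|\le\delta_k$.

On the other hand, $u(s,0)$ consists of $J$ copies of $\sigma(\exp(s\xi/J))$, each with trivial signature at $s=0$. By Chen's identity and Lemma~\ref{lem:nets}(b),
\[
\p_sf_k(0,0)=\p_s\,p_k(\sigma(\exp s\xi))\big|_{s=0}\longrightarrow\xi h(x_0)\ne0 .
\]
This is a contradiction.
\end{proof}

\subsection{Proof of the main result}

We can now prove Theorem~\ref{thm:main}.

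\begin{proof}
Decreasing $r$ can only decrease $E_k(h)$. So we may take $r$ small enough for each of the finitely many quotients in case (i) of Lemma~\ref{lem:quot}. In that case, let $\eps_0$ be the least of the constants that Lemma~\ref{lem:inf} gives for these quotients. In case (ii), let $\eps_0$ be the constant of Lemma~\ref{lem:par}. Put $\eps:=\eps_0^2$.

Suppose that $h$ is nonconstant and that $E_k(h)<\eps^k$ for all $k$ in an infinite set $\cK$. By (T), $d(L_wh)(x_0)\ne0$ for some word $w$. In case (ii), Lemma~\ref{lem:nets}(b) shows that $(L_wh)[\cdot]$ is $\eps_0$-approximable on $\sB_{r/2}$, which contradicts Lemma~\ref{lem:par}.

In case (i), consider
\[
\fg_h:=\{\xi\in\fg:\ \xi L_wh(x_0)=0\text{ for all }w\}.
\]
This is a subalgebra, because the span of the $L_wh$ is $\fg$-invariant. It is proper and contains $\fg_0$. Choose a primitive quotient with $\fp\supset\fg_h$.

Let $\eta$ be a projectable formal field such that $L_v\eta L_wh(x_0)=0$ for all words $v,w$. Expanding brackets gives $(\ad_v\eta)L_wh(x_0)=0$ for all $v,w$. So $\ad_v\eta(x_0)$ is the value of an element of $\fg_h$, and it lies in $\ker d\phi(x_0)$. By (T) on the quotient, $\pi\eta=0$. It follows from (D) that, for projectable $\eta$, each Taylor coefficient of $\pi\eta$ is a fixed finite linear combination of the numbers $L_v\eta L_wh(x_0)$.

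Apply this to $\eta=\Psi_u^*g_i$ with $u\in\sB_{r/4}$. The flow of this field for time $t$ is produced by the control $u\,(i,t)\,u^{-1}$. Therefore
\[
L_v\,\eta\,L_wh(x_0)=\p_s\p_t\p_{s'}\,h\big[\theta_v(s)\,u\,(i,t)\,u^{-1}\,\theta_w(s')\big]\Big|_{s=0,\ t=0,\ s'=0},
\]
where $\p_s$ and $\p_{s'}$ differentiate once in each variable. Replace $h[\cdot]$ on the right by its approximant in $\cP_k$. The result is a net of level $k$ in $u$, and by Lemma~\ref{lem:nets}(b) the error is $\lesssim\eps^{k/2}$. So all Taylor coefficients of the fields $\pi\Psi_u^*g_i$ are $\eps_0$-approximable on $\sB_{r/4}$. This contradicts Lemma~\ref{lem:inf}, and proves the first inequality in \eqref{eq:main}. The second follows from \eqref{eq:taylor}.

Finally, suppose that the system steers $n+3$ points, so that case (i) holds. Suppose that $\Gamma_k<(\eps/r)^kk!$ for all $k$ in an infinite set $\cK$. Along a trajectory we have $\frac d{dt}\Psi_t^*\xi=\sum_ju_j(t)\Psi_t^*[g_j,\xi]$. Iterating this identity gives, for $u\in\sB_r$,
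\[
G_i(u):=(\Psi_u^*g_i)(x_0)=\sum_{|w|<k}S^w(u)\,\ad_wg_i(x_0)+O(r^k\Gamma_k/k!).
\]
So the components of $G_i$ are $\eps$-approximable on $\sB_r$. By (T) and (D), each Taylor coefficient of $\Psi_u^*g_i$ is a fixed linear combination of components of the vectors
\[
\ad_v(\Psi_u^*g_i)(x_0)=\p_sG_i(\theta_v(s)\,u)\big|_{s=0}.
\]
By Lemma~\ref{lem:nets}(b), these are $\eps_0$-approximable on $\sB_{r/4}$. This again contradicts Lemma~\ref{lem:inf}.
\end{proof}

\noindent It remains to prove Corollary~\ref{cor:surrogate}.

\begin{proof}
For $u\in\sB_r$ we have $\sum_{|w|=j}|S^w(u)|\le r^j/j!$. Truncating the surrogate at level $k$ and evaluating at $x_0$ therefore gives
\[
E_k(h)\le\delta+\Big(\frac r{MT}\Big)^kA .
\]
Take $k=\lceil\log N/(2\log(MT/r))\rceil$. The right-hand side is then at most $\delta+A/\sqrt N$. For large $N$, the left-hand side is at least $\eps^k\ge\eps N^{-\beta}$.
\end{proof}

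\section{Examples}\label{sec:ex}

\paragraph{Example~1} Consider the affine systems, in which the $g_i$ span all fields $x\mapsto Ax+b$. Affinely independent points can be given arbitrary velocities, so the system steers $n+1$ points. For linear $h$, the functions $L_wh$ stay in the finite-dimensional space of affine functions. Hence $\Lambda_k\le C^{k+1}$, and \eqref{eq:hr} is finite for all $M$ and $T$. The threshold $n+2$ in Theorem~\ref{thm:main} is therefore sharp in every dimension.

Now add the fields $x\mapsto x_jx$ for $1\le j\le n$. The result is the projective algebra $\mathfrak{sl}_{n+1}$, which steers $n+2$ points in general position. By Theorem~\ref{thm:main}, every nonconstant output has factorially large features. The Lie algebra is finite-dimensional, however, so $\Gamma_k\le C^{k+1}$. The threshold $n+3$ is thus sharp as well.

\paragraph{Example~2} Consider the analytic systems of Example~2 in \citet{hr}, for which Cauchy estimates give $\Lambda_k\le C^{k+1}k!$. If such a system steers $n+2$ points and $h$ is nonconstant, then
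\[
\log\Lambda_k=k\log k+O(k).
\]
The Cauchy estimate thus has the right order for each individual system of this kind. This includes the generic polynomial interpolators of \citet{clt}. More generally, it includes every analytic control-affine model that interpolates arbitrary finite sets of distinct states.

\paragraph{Example~3} Consider the Hopfield nets $\dot x=u(t)\sigma(x)$ of Example~3 in \citet{hr}, with $n\ge2$, output $c^\Tr x$, and, after relabeling, $c_1\ne0$. Let $\sigma$ be analytic, with $1,\sigma,\sigma'$ linearly independent. This excludes only affine functions and functions $a+be^{\kappa x}$. In particular, it allows the entire activations $\operatorname{erf}$, $\sin$ and GELU.

Restrict the fields $\sigma(x_1)e_1$ and $\sigma(x_2)e_1$ to a line in the direction $e_1$, through an interior point of $\sX$ at which $\sigma(x_2)\ne0$. On this line they generate $\p_1$, $\sigma\p_1$ and $\sigma'\p_1$, so they steer three points. The features of this scalar system are restrictions of features of the full net. Theorem~\ref{thm:main} in dimension one gives $\Lambda_k\ge\lambda^kk!$ for some $\lambda>0$ and all large $k$. So \eqref{eq:hr} needs a smallness condition on $MT$ for every such activation.

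\paragraph{Example~4} Consider the feedforward system
\[
\dot x_1=u_1,\qquad\dot x_2=u_2e^{-x_1^2},\qquad y=x_2 .
\]
Its Lie algebra is infinite-dimensional. For large $MT$ it fits arbitrary labels on any given finite set of points with distinct first coordinates, because translates of a Gaussian interpolate. Its nonzero features of positive order are derivatives of $e^{-x_1^2}$. Hence $\Lambda_k\le C^{k+1}\sqrt{k!}$, and \eqref{eq:hr} is finite on every horizon. The system does not steer two points, since differences of first coordinates are conserved. So the hypothesis of Theorem~\ref{thm:main} cannot be replaced by infinite dimension of the Lie algebra, or by the ability to fit scalar labels.

\section{Conclusion}\label{sec:concl}

The short horizon in the Chen--Fliess complexity bound is forced by controllability. Once an analytic neural ODE steers one more point than an affine model can, its features grow factorially at every large order. Neither another readout nor another choice of features then allows \eqref{eq:hr} to certify the rate $N^{-1/2}$ on long horizons.

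These lower bounds concern the single-layer representation, and the models themselves still generalize. If the trajectories from a neighborhood of $\sX$ stay in a compact set, then $\cF$ is bounded in $C^n$. Classical entropy estimates then give $\cR_N(\cF)=O(N^{-1/2})$, with a constant that depends on the dimension. Corollary~\ref{cor:surrogate} shows that on long horizons the signature estimate misses this rate by a power of $N$.

The constant $\eps$ comes from Wronskians of high order, and we have not tried to optimize it. The proof also relies on analyticity of the vector fields to construct the quotients. Finding the best constant for a concrete architecture, and treating activations that are only smooth, are natural next steps.

\end{document}
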